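# Adaptive penalized quantile regression with no moment conditions on the inactive covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove oracle properties for an adaptive $L_1$ quantile regression with $p$ covariates, of which $s$ are active. The inactive covariates need no moments. The active ones need $q\in[2,4]$ moments in every direction. We also assume i.i.d. sampling, a bounded Lipschitz conditional density bounded away from zero at the quantile, small-ball conditions on the covariates, and $s\log(n\vee p)=o(n)$. Suppose that the smallest nonzero coefficient exceeds a constant multiple of $\sqrt{\log(n\vee p)/n}$ and is of larger order than $(s/n)^{q/4}$, with an extra logarithm when $q=4$. Then the suitably tuned estimator is an oracle estimator with probability tending to one. A median regression example shows that the corresponding penalty order is sharp for $q<4$ and $p\ge n$. Asymptotic normality holds for $q>2$ under a further restriction on $s$.

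*Keywords:* Adaptive; Heavy-tailed covariates; Quantile regression; Regression rank scores; Variable selection

## 1. Introduction

Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be i.i.d. observations from the sparse model
$$y_i=\mathbf x_i^T\beta^*+\epsilon_i,\qquad P(\epsilon_i\le 0\mid \mathbf x_i)=\tau. \tag{1}$$
Here $\tau\in(0,1)$ is fixed, $\mathbf x_i\in\mathbb R^p$ may contain a constant coordinate, and $\beta^*$ has support $S$ of size $s\ge1$. Write $L=\log(n\vee p)$. An oracle who knows $S$ never uses the other $p-s$ covariates, so their tails do not affect its estimate. We ask whether a computable estimator can match the oracle without assumptions on those tails.

Zheng et al. (2013, Theorem 3.1) state selection consistency, the rate $\sqrt{s/n}$ and asymptotic normality for an adaptive $L_1$ quantile regression. They assume a Cramér condition on every covariate, $s^3L^{2+\varepsilon}=o(n)$ for some $\varepsilon>0$, and nonzero coefficients bounded away from zero. Later work has allowed weaker signals.

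Wang et al. (2012) show that the oracle estimator is a local minimizer under a nonconvex penalty. Fan, Fan and Barut (2014) and Fan, Xue and Zou (2014) study reweighted $L_1$ procedures, and the latter recover the oracle estimator for signals of order $\sqrt{sL/n}$. Tan et al. (2022) reach the order $\sqrt{\log p/n}$ with a smoothed loss and light-tailed covariates. Zheng et al. (2015) and Jacobson et al. (2026) obtain results that are uniform in $\tau$. All of these papers restrict the tails or the magnitudes of the inactive covariates. Such restrictions matter even without noise: Lecué and Mendelson (2017) show that basis pursuit needs nearly $\log p$ moments to succeed at the optimal sample size.

Under conditions B1–B4 below, we obtain the following results.

- The inactive covariates need no moments, the active ones need only finite variances, and the growth condition for selection and estimation is $sL=o(n)$.
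- With $q\in[2,4)$ moments on the active covariates, a signal that is at least $C\sqrt{L/n}$ and of larger order than $(s/n)^{q/4}$ suffices. The corresponding penalty order is sharp. For $q=4$ our bounds differ by a logarithm.
- With three moments on the active covariates, linear combinations of the estimates are asymptotically normal when $s\log n=o(\sqrt n)$.

The main tool is a maximal inequality for regression rank scores along arbitrary directions determined by the design.

Section 2 defines the estimator and Section 3 states the results. Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. The adaptive $L_1$ quantile regression

The law of the data may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm, $X$ for the design matrix and $X_j$ for its columns. Let
$$\psi(z)=\tau-1(z\le0),\qquad \rho(z)=z\psi(z),\qquad \mathcal L(\beta)=\sum_{i=1}^n\rho(y_i-\mathbf x_i^T\beta).$$
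An *oracle estimator* $\hat\beta^o$ is any minimizer of $\mathcal L$ among vectors supported on $S$. It comes with a vector $\hat a$ of regression rank scores (Gutenbrunner and Jurečková, 1992), centered so that
$$\hat a_i\in\partial\rho(y_i-\mathbf x_i^T\hat\beta^o)\subset[\tau-1,\tau],\qquad X_j^T\hat a=0\quad(j\in S). \tag{2}$$

For $u\in\mathbb R^n$ and $\lambda>0$, define a norm and the penalty loadings by
$$\|u\|_{(\lambda)}=\min_{u'+u''=u}\{\|u'\|_1+\lambda\|u''\|\},\qquad \Lambda_j(\lambda)=\lambda\sqrt n+2\|X_j\|_{(\lambda)}. \tag{3}$$
This norm describes the tails of Rademacher sums (Montgomery-Smith, 1990). Belloni and Chernozhukov (2011) use loadings proportional to $\|X_j\|$. The norm in (3) charges less for a few very large entries.

Put $\Lambda_j^0=\Lambda_j(\sqrt L)$ and $\Lambda_j=\Lambda_j(\lambda_n)$. The initial estimator $\hat\beta^{(0)}$ minimizes $\mathcal L(\beta)+\sum_j\Lambda^0_j|\beta_j|$. Fix $\omega:[0,\infty)\to[0,1]$ with $\omega=1$ on $[0,1]$ and $\omega=0$ on $[4,\infty)$. The usual SCAD derivative is one choice. For $\gamma>0$, let $\hat\beta^{(k+1)}$ minimize
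$$\mathcal L(\beta)+\sum_{j=1}^p\omega_j\Lambda_j|\beta_j|,\qquad \omega_j=\omega\Big(\frac{n|\hat\beta^{(k)}_j|}{\gamma\Lambda_j}\Big). \tag{4}$$
Each step is a linear program, and any of its solutions may be used. This form of reweighting is due to Zou and Li (2008) and Zhang (2010).

## 3. Asymptotic properties

### 3.1. Regularity conditions

The positive constants $\bar f,\underline f,\kappa,K$ and the exponent $q\in[2,4]$ do not depend on $n$.

**B1** (Smoothness). The conditional density $f(\cdot\mid\mathbf x)$ of $\epsilon$ is bounded by $\bar f$ and is $\bar f$-Lipschitz, and $f(0\mid\mathbf x)\ge\underline f$.

**B2** (Active covariates). The matrix $\Sigma=E[\mathbf x_S\mathbf x_S^T]$ has eigenvalues at least $\kappa$ and diagonal entries at most $K^2$. For $w=\Sigma^{-1/2}\mathbf x_S$ and every unit vector $v\in\mathbb R^s$,
$$E|w^Tv|^q\le K^q,\qquad P(|w^Tv|\ge\kappa)\ge\kappa .$$

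**B3** (Growth rate). $sL=o(n)$.

**B4** (Sparse identifiability). For some $m=m_n$ with $m/s\to\infty$, every $v\in\mathbb R^p$ with at most $m$ nonzero entries satisfies $P(|\mathbf x^Tv|\ge\kappa\|v\|)\ge\kappa$.

When $q>2$, the last inequality in B2 follows from the moment bound by the Paley–Zygmund inequality, after decreasing $\kappa$. Condition B4 is the small-ball condition of Lecué and Mendelson (2017), and it requires no integrability. As they note, it holds for independent coordinates with uniformly bounded densities, such as Cauchy variables.

### 3.2. Oracle properties

Define
$$\nu_n=\sqrt n\,\Big\{\Big(\frac sn\Big)^{q/4}+\frac sn\log\frac{en}s\Big\}.$$
Under B3 the second term is negligible unless $q=4$.

**Theorem 3.1.** *Assume B1–B4. There is a constant $C_0$, depending only on $\tau$ and the constants in these conditions, with the following property. Suppose that $\gamma\ge C_0$ and*
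$$\lambda_n\ge C_0\sqrt L,\qquad \nu_n=o(\lambda_n),\qquad \lambda_n=o(\sqrt n),\qquad \min_{j\in S}|\beta_j^*|\ge \frac{C_0\gamma\lambda_n}{\sqrt n}. \tag{5}$$
*Let $\hat\beta=\hat\beta^{(k)}$ for any $k\ge1\vee\log_2s$. Then the following hold.*

1. *Variable selection consistency: with probability tending to one, $\hat\beta$ is an oracle estimator and $\operatorname{sgn}\hat\beta=\operatorname{sgn}\beta^*$.*
2. *Estimation consistency: $\|\hat\beta-\beta^*\|=O_p(\sqrt{s/n})$ and $\|\hat\beta-\beta^*\|_\infty=O_p(\lambda_n/\sqrt n)$.*
3. *Asymptotic normality: suppose also that $q>2$, $s=o(n^{(q-2)/(q-1)})$ and $s\log n=o(\sqrt n)$. Let $J=E[f(0\mid\mathbf x)\mathbf x_S\mathbf x_S^T]$. For any deterministic nonzero $\alpha=\alpha_n\in\mathbb R^s$,*
$$\frac{\sqrt n\,\alpha^T(\hat\beta_S-\beta_S^*)}{\{\tau(1-\tau)\,\alpha^TJ^{-1}\Sigma J^{-1}\alpha\}^{1/2}}\xrightarrow{D}N(0,1).$$

*If $\hat\beta^{(0)}$ is replaced by any estimator with $\|\hat\beta^{(0)}-\beta^*\|_\infty=o_p(\lambda_n/\sqrt n)$, the conclusions hold for every $k\ge1$ without B4.*

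**Remark 3.1.** For i.i.d. data and constants independent of $n$, conditions A1–A5 of Zheng et al. (2013) imply B1–B3 with $q=3$. They also imply the growth conditions of part 3, and (5) with $\lambda_n=n^{1/3}$ and $\gamma=C_0$. Their initial estimator satisfies the last sentence of the theorem. Their setting is therefore covered, with the weights (4) in place of theirs. When $f(0\mid\mathbf x)$ is constant, the variance in part 3 is proportional to $\alpha^T\Sigma^{-1}\alpha$. This corrects the factor $\alpha^T\Sigma\alpha$ printed there.

**Remark 3.2.** For $q\ge3$, the only additional condition in part 3 is $s\log n=o(\sqrt n)$. Welsh (1989) and He and Shao (2000) require $s^3=o(n)$ up to logarithms. He et al. (2023) require $s^{8/3}=o(n)$ for a smoothed estimator.

The next result is what allows the inactive covariates to have arbitrary tails. It places no restriction on the shape of the vectors $u$.

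**Theorem 3.2.** *Assume B1–B3. Let $t=t_n\ge\sqrt L$ satisfy $\nu_n=o(t)$ and $t=o(\sqrt n)$. Let $\mathcal U\subset\mathbb R^n$ and $\mathcal V\subset\mathbb R^s$ each consist of at most $n\vee p$ vectors that are functions of $X$. There is a constant $C_1\ge1$, depending only on $\tau$ and the constants in B1–B2, such that with probability tending to one every solution of (2) satisfies*
$$|u^T\hat a|\le C_1t\|u\|\quad(u\in\mathcal U),\qquad |v^T\Sigma^{1/2}(\hat\beta^o_S-\beta^*_S)|\le \frac{C_1t\|v\|}{\sqrt n}\quad(v\in\mathcal V).$$

### 3.3. The choice of $\lambda_n$

Suppose that $q<4$ and $s=o(n^{1-2/q}L^{2/q})$, or that $q=4$ and $s\log(en/s)=o(\sqrt{nL})$. Then $\lambda_n=C_0\sqrt L$ is allowed. This choice does not involve $s$, and the required signal has order $\sqrt{L/n}$. For $p\ge n$, that order is necessary even with Gaussian covariates and errors (Wainwright, 2009).

For larger $s$, the theorem asks for a larger penalty. The following result shows that this cannot be avoided, however strong the signals are.

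**Proposition 3.3.** *Let $\tau=1/2$, $q\in[2,4]$, $p\ge n$ and $sL=o(n)$. There are a constant $c>0$ and laws of $(\mathbf x,\epsilon)$ satisfying B1, B2 and B4 with the following property. Suppose that*
$$\lambda_n=o\big(\sqrt L+\sqrt n\,(s/n)^{q/4}\big).$$
*Then for every $\beta^*$ with support $S$ and all large $n$, with probability at least $c$, every minimizer of $\mathcal L(\beta)+\sum_{j\notin S}\Lambda_j(\lambda_n)|\beta_j|$ selects an inactive covariate.*

This objective is (4) with the ideal weights $\omega_j=1(j\notin S)$. The proposition concerns the penalty level of this procedure. It is not a lower bound over all estimators.

## 4. Two examples

**Example 1: the original weights fail.** Let $s$ be fixed, and let the active covariates and the error be independent standard normal variables. Let the inactive covariates be i.i.d. Student variables with a fixed number $d\ge1$ of degrees of freedom, independent of the rest. Take $p\ge n^{4d+1}$ and $L=o(n)$. Then B1–B4 hold.

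For a given row $i$, an inactive column satisfies $|x_{ij}|>n^4$ and $\sum_{l\ne i}|x_{lj}|\le n^3$ with probability at least $cn^{-4d}$. Hence every row has such a column with probability tending to one. Almost surely, any fit supported on $S$ has a nonzero residual, say in row $i$. Any subgradient vector $a$ of its residual losses has $|a_i|\ge\tau\wedge(1-\tau)$, so $|X_j^Ta|>n^3$ for the corresponding column.

Thus every weighted $L_1$ quantile regression whose penalty coefficients are at most $n^3$ selects an inactive covariate with probability tending to one. The coefficients in Zheng et al. (2013) are $o(n)$.

**Example 2: two moments are needed on the active covariates.** Let $s=p=1$, $\tau=1/2$ and $1<q<2$. Let $x=n^{1/q}$ with probability $1/n$ and $x=1$ otherwise, so that $E|x|^q\le2$. Use the independent errors of Appendix C, whose density is at most $1/3$.

With probability tending to $1/(3e)$, exactly one $x_i$ is large and its error is at least $n^2-1$. On this event, suppose that $\hat\beta^o-\beta^*\le n^{1/q-1}$. By (2), the other rank scores sum to $-n^{1/q}/2$. Their sum is also at least
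$$\sum_{l\ne i}\psi(\epsilon_l-n^{1/q-1})\ge-n^{1/q}/3-O_p(\sqrt n),$$
which is a contradiction with probability tending to one. So the oracle estimator itself loses the rate $n^{-1/2}$.

## 5. Conclusion

Under B1–B4 and (5), adaptive $L_1$ quantile regression with the loadings (3) reproduces the oracle estimator whatever the tails of the inactive covariates. The tails of the active covariates enter the penalty level through $(s/n)^{q/4}$. The results are for a fixed $\tau$ and involve an unspecified constant $C_0$. We have not determined whether the logarithm in $\nu_n$ is needed at $q=4$.

## Appendix A. Consistency and sparsity

Constants $c,C$ depend only on $\tau$ and the constants in the conditions, and may change between occurrences. We take $n$ large, and "w.h.p." means with probability tending to one.

Let $W$ have rows $w_i^T$, and let $\delta=\Sigma^{1/2}(\beta_S-\beta_S^*)$. Oracle estimators correspond to minimizers $\hat\delta$ of $M(\delta)=\sum_i\rho(\epsilon_i-w_i^T\delta)$, and $W^T\hat a=0$.

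Let $F_i$ be the conditional distribution function of $\epsilon_i$, and put $f_i=f(0\mid\mathbf x_i)$ and $c_0=\underline f/(2\bar f)$. The conditional densities are at least $\underline f/2$ on $[-c_0,c_0]$. Moreover,
$$F_i(z)-\tau=f_iz+\Delta_i(z),\qquad |\Delta_i(z)|\le\bar f|z|^\theta\quad(1\le\theta\le2), \tag{A.1}$$
where $\Delta_i$ is $\bar f$-Lipschitz. For a fixed positive semidefinite matrix $A$, Minkowski's inequality gives
$$E(w^TAw)^{q/2}\le K^q(\operatorname{tr}A)^{q/2}. \tag{A.2}$$

We use four standard tools.

**(T1)** Let a class of sets have shatter coefficient $\mathbb S$. With probability at least $1-8e^{-x}$, the following holds for every set in the class: its observed count and its expected count are each at most twice the other plus $4\{\log\mathbb S(2n)+x\}$. This follows from Boucheron et al. (2005a, Theorem 5.1). For Boolean combinations of a bounded number of half-spaces in $\mathbb R^{s+1}$, Sauer's lemma gives $\log\mathbb S(2n)\le Cs\log(en/s)$.

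**(T2)** Let $D$ be a function of independent variables, and let $D_i'$ be its value when the $i$th variable is replaced by an independent copy. Put $V=\sum_iE'(D-D_i')_+^2$, where $E'$ integrates over the copies. For real $\ell\ge2$,
$$\|(D-ED)_+\|_{L^\ell}\le\sqrt{3\ell}\,\|\sqrt V\|_{L^\ell}$$
(Boucheron et al., 2005b, Theorem 2).

**(T3)** Maurey's lemma: a convex combination of vectors of norm at most $\varrho$ is within $\varrho/\sqrt l$ of an average of $l$ of them, with repetition allowed.

**(T4)** Suppose that $\Phi$ is $\mu$-strongly convex on a compact convex set and $g$ is $l$-Lipschitz. Then the minimizers of $\Phi$ and $\Phi+g$ on that set are within $2l/\mu$ of each other.

We first separate the rows of high leverage. The potential function in the proof is that of Batson et al. (2012), which Srivastava and Vershynin (2013) applied to random vectors.

**Lemma A1.** *Under B2, there are a partition $\{1,\dots,n\}=R\cup H$ and a variable $\Gamma=O_p(n(s/n)^{q/2})$, both determined by $W$, such that $|H|\le\Gamma$ and, for all $v$,*
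$$\sum_{i\in R}(w_i^Tv)^2\le3n\|v\|^2,\qquad \sum_{i\in H}|w_i^Tv|\le\sqrt{3n\Gamma}\,\|v\|,\qquad \sum_{i\in R}\|w_i\|^4\le3n^2\Gamma .$$

**Proof.** Starting from $A_0=0$, define
$$P_i=\{(n+2i)I-A_{i-1}\}^{-1},\qquad \zeta_i=2w_i^TP_iw_i,\qquad A_i=A_{i-1}+\frac{w_iw_i^T}{1\vee\zeta_i}.$$
Since $w_i^TP_iw_i/(1\vee\zeta_i)\le1/2$, induction gives $A_i\prec(n+2i)I$.

Put $\phi_i=\operatorname{tr}\{(n+2i)I-A_i\}^{-1}$, so that $\phi_0=s/n$. The Sherman–Morrison formula and the inequality $x^{-1}-(x+2)^{-1}\ge2(x+2)^{-2}$ give
$$\phi_i\le\operatorname{tr}P_i+2w_i^TP_i^2w_i,\qquad \operatorname{tr}P_i+2\operatorname{tr}P_i^2\le\phi_{i-1}.$$
Since $E[w_iw_i^T]=I$, the sequence $\phi_i$ is a nonnegative supermartingale. Therefore $P(\max_i\phi_i>Ts/n)\le1/T$ for $T>0$. By (A.2),
$$E\sum_i\zeta_i^{q/2}\,1(\phi_{i-1}\le Ts/n)\le n(2K^2Ts/n)^{q/2}.$$
Hence $\Gamma=\sum_i\zeta_i^{q/2}$ has the stated order.

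Let $H=\{i:\zeta_i>1\}$, so that $|H|\le\sum_H\zeta_i\le\Gamma$. The first two bounds follow from $A_n\prec3nI$ and the Cauchy–Schwarz inequality. The third follows from $\|w_i\|^2\le3n\zeta_i/2$ and from $\zeta_i^2\le\zeta_i^{q/2}$ on $R$. □

We use convolution smoothing (Fernandes et al., 2021; He et al., 2023) only as a device in the proofs. Let $\rho_h$ be the convolution of $\rho$ with the uniform density on $[-h,h]$, and let $\psi_h=\rho_h'$. Then $0\le\rho_h-\rho\le h1_{[-h,h]}$. The function $\psi_h$ takes values in $[\tau-1,\tau]$, equals $\psi$ outside $[-h,h]$, and has slope $1/(2h)$ inside. Define $M_h$ as $M$ with $\rho_h$ in place of $\rho$.

Call $h=h_n$ *admissible* if $h\to0$ and $s\log(en/s)=o(nh)$. This implies $s\log(1/h)=o(nh)$. Let $\mathcal B=\{\delta:\|\delta\|\le\bar r\}$, where $\bar r\to0$ and $\sqrt{s/n}=o(\bar r)$. Minimizers over $\mathcal B$ are taken to have least norm, and $\delta_0$ denotes that of $M_h$.

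**Lemma A2.** *Assume B1–B3, and let $h$ be admissible.*

(a) *W.h.p., every $v$ has at least $\kappa n/3$ indices with $|w_i^Tv|\ge\kappa\|v\|$.*

(b) *With probability at least $1-Ce^{-cnh}$, we have $M_h-M\le Cnh^2$ on $\mathcal B$, and $M_h$ is $cn$-strongly convex on $\mathcal B$ even after any two terms are deleted.*

(c) *Uniformly over minimizers, $\|\hat\delta\|=O_p(\sqrt{s/n})$. W.h.p., all of them lie in $\mathcal B$ and satisfy $\|\hat\delta-\delta_0\|\le Ch$.*

**Proof.** Part (a) follows from B2 and (T1).

For $\delta\in\mathcal B$ and $\|v\|=1$, conditions B1–B2 and Chebyshev's inequality give
$$P(|\epsilon-w^T\delta|\le h)\le2\bar fh,\qquad P(|\epsilon-w^T\delta|<h,\ |w^Tv|\ge\kappa)\ge\underline fh(\kappa-4\bar r^2/c_0^2).$$
Apply (T1) with $x=cnh$. Uniformly in $\delta$ and $v$, the first count is at most $Cnh$ and the second is at least $cnh$. The first count bounds $M_h-M$. The second bounds the second derivative of $M_h$ in direction $v$ from below. This proves (b).

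For (c), first apply (b) with the admissible bandwidth $h'=\sqrt{s/n}$. We have $E\|\nabla M_{h'}(0)\|\le\sqrt{ns}+2\bar fnh'\le C\sqrt{ns}$. For fixed $T$, on the sphere $\|\delta\|=T\sqrt{s/n}$ we obtain w.h.p.
$$M(\delta)-M(0)\ge cT^2s-T\,O_p(s)-Cs .$$
Convexity of $M$ gives the rate, and so $\hat\delta\in\mathcal B$ w.h.p. Finally, $M_h(\hat\delta)\le M(\hat\delta)+Cnh^2\le M_h(\delta_0)+Cnh^2$. Strong convexity gives $\|\hat\delta-\delta_0\|\le Ch$. □

**Lemma A3.** *Assume B1, and let $\eta=\min(\kappa\underline f/480,1/9)$ and $0<b\le c_0/2$. Let $\mathcal T$ be a set of pairs $(z,g)\in\mathbb R^R\times\mathbb R^R$, determined by $X$, such that*

(i) *every pair has at least $\kappa n/5$ indices with $|z_i|\le c_0/2$ and $|g_i|\ge3b$;*

(ii) *$\mathcal T$ is a union of at most $e^{\eta nb}$ sets of Euclidean diameter at most $\eta\sqrt{nb^3}$.*

*Then there is an event determined by $X$ and $(\epsilon_i)_{i\in R}$, of probability at least $1-e^{-\eta nb}$ given $X$, on which every pair has at least $\eta nb$ indices with*
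$$|g_i|\ge2b,\qquad 0<(\epsilon_i-z_i)\operatorname{sgn}g_i<b .$$

**Proof.** Choose a representative $(z',g')$ in each set. For an index in (i), the event $(\epsilon_i-z_i')\operatorname{sgn}g_i'\in[b/3,2b/3]$ has conditional probability at least $\underline fb/6$. The expected number of these independent events is at least $16\eta nb$. By Chernoff's bound, at least $8\eta nb$ occur, except with probability $e^{-2\eta nb}$. Take a union bound over the representatives.

Any other pair in the same set differs from its representative by $b/3$ or more at no more than $9\eta^2nb\le\eta nb$ indices. The remaining indices have the required properties. □

The next lemma is the main step. It uses leave-one-out comparisons, as in El Karoui et al. (2013). We apply concentration to a difference of optimal values, whose variance proxy is in turn bounded by such differences.

**Lemma A4.** *Under the assumptions of Theorem 3.2, there is an event $\mathcal E$ with $P(\mathcal E)\to1$ and the following property. Let $u$ be any function of $X$ supported on $R$, and put $d=\sum_iu_if_iw_i$. With probability at most $2e^{-2L}$, the event $\mathcal E$ occurs and some solution of (2) violates*
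$$|u^T\hat a+d^T\hat\delta|\le Ct\|u\| .$$

**Proof.** Take $h=t/\sqrt n$, which is admissible. Since $\nu_n=o(t)$, we can choose $\bar r$ so that also $n\bar r^q=o(t^2)$.

Let $\delta_0^{-i}$ minimize $M_h$ over $\mathcal B$ with term $i$ deleted. Let $\mathcal F$ be generated by $X$ and $(\epsilon_i)_{i\in H}$, and put
$$T=E\Big[\sum_i|w_i^T\delta_0^{-i}|^q\,\Big|\,\mathcal F\Big].$$
Since $w_i$ is independent of $\delta_0^{-i}$, we have $ET\le nK^q\bar r^q=o(t^2)$.

Let $\mathcal E_0\in\mathcal F$ be the event that $T\le t^2$, $\Gamma\le t^2$ and Lemma A2(a) holds. Let $\mathcal E$ be its intersection with the events in Lemma A2(b) and (c). Neither event depends on $u$, and both hold w.h.p.

In Steps 1–3 we work on $\mathcal E_0$ and condition on $\mathcal F$. The errors indexed by $R$ are then independent with distributions $F_i$. Normalize $\|u\|=t$, so that $\|d\|\le Ct\sqrt n$ by Lemma A1. On $[-1,1]\times\mathcal B$, define
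$$\Phi(\theta,\delta)=\sum_{i=1}^n\rho_h(\epsilon_i+\theta u_i-w_i^T\delta)+\theta d^T\delta+C_2t^2\theta^2 ,$$
where $C_2$ is chosen in Step 1.

*Step 1: convexity.* Apply Lemma A3 with $b=h$ and
$$z_i=w_i^T\delta-\theta u_i,\qquad g_i=\frac{3h}\kappa\,w_i^Tv\;1\{u_i^2\le20h^2/\kappa\},$$
where $(\theta,\delta)\in[-1,1]\times\mathcal B$ and $\|v\|=1$.

The indicator removes at most $\kappa n/20$ indices. Also $|H|=o(n)$ and $\|z\|^2\le6n\bar r^2+2t^2=o(n)$. So (i) follows from Lemma A2(a). The map $(\theta,\delta,v)\mapsto(z,g)$ is $C\sqrt n$-Lipschitz, so (ii) holds with $(Ch^{-3/2})^{2s+1}=e^{o(nh)}$ sets. Let $G$ be the resulting event.

On $G$, at every point and for every direction $(\dot\theta,\dot\delta)$, at least $\eta nh$ terms have residual in $(-h,h)$ and satisfy
$$(\dot\theta u_i-w_i^T\dot\delta)^2\ge c\|\dot\delta\|^2-Ch^2\dot\theta^2.$$
Along a segment, $\Phi$ is continuously differentiable and piecewise quadratic. Even with one term of the sum deleted, its second derivative is therefore at least
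$$cn\|\dot\delta\|^2-Ct^2\dot\theta^2-Ct\sqrt n\,|\dot\theta|\|\dot\delta\|+2C_2t^2\dot\theta^2\ \ge\ \tfrac c2n\|\dot\delta\|^2, \tag{A.3}$$
provided $C_2$ is a large enough constant.

Let $\delta_\theta$ minimize $\Phi(\theta,\cdot)$ over $\mathcal B$. Let $\delta_\theta^{-i}$ be the minimizer with term $i$ of the sum deleted, which does not depend on $\epsilon_i$. By (T4), on $G$,
$$\|\delta_\theta-\delta_\theta^{-i}\|\le C\|w_i\|/n. \tag{A.4}$$
This bound remains valid if $\delta_\theta$ is recomputed with any other value of $\epsilon_i$.

For $\theta=\pm1$, put $D_\theta=\Phi(\theta,\delta_\theta)-\Phi(0,\delta_0)$, and let $Y=(D_1)_++(D_{-1})_+$. On $G$, (A.3) and the first-order conditions for $\delta_0$ and $\delta_\theta$ give
$$\theta\,\partial_\theta\Phi(0,\delta_0)+cn\|\delta_\theta-\delta_0\|^2\le D_\theta\le\theta\,\partial_\theta\Phi(\theta,\delta_\theta). \tag{A.5}$$
Adding the left inequalities for $\theta=1$ and $\theta=-1$ gives
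$$n\|\delta_{\pm1}-\delta_0\|^2\le CY\quad\text{on }G. \tag{A.6}$$

For $i\in R$, define
$$\xi_i=h+|u_i|+\|w_i\|^2/n+|w_i^T(\delta_1-\delta_0)|\,1_G+(1+\|w_i\|)1_{G^c}.$$
By Lemma A1 and (A.6), $\|\xi\|\le C(t+\sqrt Y+\sqrt{ns}\,1_{G^c})$. Put $\ell=2L$. Since $t\ge\sqrt L$ and $sL\le n$,
$$P(G^c)^{1/\ell}\le e^{-\eta\sqrt{n/L}/2}\le CL/n\le Ct/\sqrt{ns}. \tag{A.7}$$
It follows that
$$\big\|\,\|\xi\|\,\big\|_{L^\ell}\le C\big(t+\|Y\|_{L^\ell}^{1/2}\big). \tag{A.8}$$

*Step 2: the mean.* Put $a_i=\psi_h(\epsilon_i+u_i-w_i^T\delta_1)$. Both $|D_1|$ and $|\partial_\theta\Phi|$ are always at most $Ct\sqrt n$. So (A.5) and (A.7) give
$$ED_1\le\sum_{i\in R}u_iE(a_i+f_iw_i^T\delta_1)+Ct^2 .$$
On $G$, (A.4) shows that $a_i=\psi(\epsilon_i-w_i^T\delta_1^{-i})$ unless
$$|\epsilon_i-w_i^T\delta_1^{-i}|\le h+|u_i|+C\|w_i\|^2/n.$$
Integrating over $\epsilon_i$ gives
$$\big|Ea_i+E\{F_i(w_i^T\delta_1^{-i})-\tau\}\big|\le CE\xi_i .$$
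By (A.1) and (A.4),
$$\begin{aligned}|F_i(w_i^T\delta_1^{-i})-\tau-f_iw_i^T\delta_1|&\le\bar f\big\{|w_i^T(\delta_1^{-i}-\delta_1)|+|w_i^T(\delta_1^{-i}-\delta_0^{-i})|+|w_i^T\delta_0^{-i}|^{q/2}\big\}\\&\le C\xi_i+\bar f|w_i^T\delta_0^{-i}|^{q/2}.\end{aligned}$$
The Cauchy–Schwarz inequality and (A.8) now give
$$ED_1\le Ct\big(E\|\xi\|+\sqrt T+t\big)\le Ct\big(t+\|Y\|_{L^\ell}^{1/2}\big). \tag{A.9}$$

*Step 3: the fluctuation.* Replace $\epsilon_i$, $i\in R$, by $\epsilon_i'$, and mark the recomputed quantities with a prime. By optimality,
$$D_1-D_1'\le(\Phi-\Phi')(1,\delta_1')-(\Phi-\Phi')(0,\delta_0).$$
The function $z\mapsto\rho_h(\epsilon_i+z)-\rho_h(\epsilon_i'+z)$ is 1-Lipschitz. Using (A.4) for both values of the error, we get
$$D_1-D_1'\le|u_i-w_i^T(\delta_1'-\delta_0)|\le C\xi_i .$$
Thus $V\le C\|\xi\|^2$ in (T2). Since $\ell\le2t^2$, (A.8) and (A.9) yield
$$\|(D_1)_+\|_{L^\ell}\le Ct\big(t+\|Y\|_{L^\ell}^{1/2}\big).$$
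Replacing $u$ by $-u$ gives the same bound for $D_{-1}$. Hence $\|Y\|_{L^\ell}\le Ct(t+\|Y\|_{L^\ell}^{1/2})$. As $Y$ is bounded, this implies $\|Y\|_{L^\ell}\le Ct^2$.

Also $P(G^c)\le e^{-\eta\sqrt{nL}}\le e^{-2L}$. By Markov's inequality, the event $G\cap\{Y\le Ct^2\}$ has conditional probability at least $1-2e^{-2L}$.

*Step 4: removing the smoothing.* Work on $\mathcal E\cap G\cap\{Y\le Ct^2\}$, and let $\theta=\pm1$. The subgradient inequality and $W^T\hat a=0$ give
$$\Phi(\theta,\delta_\theta)\ge M(\hat\delta)+\theta(u^T\hat a+d^T\delta_\theta).$$
Moreover, $\Phi(0,\delta_0)\le M_h(\hat\delta)\le M(\hat\delta)+Ct^2$. Therefore $\theta(u^T\hat a+d^T\delta_\theta)\le Ct^2$.

By (A.6) and Lemma A2(c), $\|\delta_\theta-\hat\delta\|\le Ch$. So $|d^T(\delta_\theta-\hat\delta)|\le Ct^2$, and the lemma follows. □

**Proof of Theorem 3.2.** On $\mathcal E$, the matrix $J_R=\sum_{i\in R}f_iw_iw_i^T$ satisfies $J_R\succeq cnI$, by Lemma A2(a) and $|H|=o(n)$.

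Given $v$, apply Lemma A4 to $u_i=w_i^TJ_R^{-1}v\,1(i\in R)$. Then $d=v$ and $\|u\|\le C\|v\|/\sqrt n$. Since $W^T\hat a=0$, Lemma A1 gives
$$|u^T\hat a|\le\sum_{i\in H}|w_i^TJ_R^{-1}v|\le Ct\|v\|/\sqrt n.$$
Hence $|v^T\hat\delta|\le Ct\|v\|/\sqrt n$.

For a general $u$, the indices in $H$ contribute at most $\sqrt{|H|}\,\|u\|\le t\|u\|$ to $|u^T\hat a|$. Apply Lemma A4 to the restriction of $u$ to $R$. Then apply the preceding bound to its vector $d$, which satisfies $\|d\|\le C\sqrt n\|u\|$. This gives $|u^T\hat a|\le Ct\|u\|$.

Lemma A4 is used at most $3e^L$ times, so the total failure probability is at most $P(\mathcal E^c)+6e^{-L}$. □

We next need curvature in directions that involve inactive covariates. For $\delta\in\mathcal B$, let $e_i=\epsilon_i-w_i^T\delta$ and $a_i\in\partial\rho(e_i)$, and put
$$\mathcal R(v)=\sum_i\{\rho(e_i-\mathbf x_i^Tv)-\rho(e_i)+a_i\mathbf x_i^Tv\}.$$
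Each term is a nonnegative 1-Lipschitz function of $\mathbf x_i^Tv$. The passage from sparse to nearly sparse vectors below follows the Maurey argument of Oliveira (2016) and Lecué and Mendelson (2017).

**Lemma A5.** *Assume B1–B4 and the conditions on $\lambda_n$ in (5), with $C_0\ge1$. There is a constant $c_1\in(0,1]$ such that the following holds for every fixed $C_3\ge1$. Let $r_k=2^{-k}C_3\sqrt{sL/n}$. W.h.p., for $r=r_0$ and every $r=r_k\ge\lambda_n/\sqrt n$, for all $\delta$ and $a$ as above, and for all $\|v\|=r$,*
$$\mathcal R(v)+\frac12\sum_{j\notin S}\Lambda_j^0|v_j|\ge c_1nr^2 .$$

**Proof.** Uniformly over these radii, $r\to0$ and $L+s\log(1/r)=o(nr)$. Since $\mathcal R\ge0$, it suffices to consider $v$ with
$$\sum_{j\notin S}\Lambda_j^0|v_j|\le2c_1nr^2. \tag{A.10}$$
For $j\notin S$, let $X_j=X_j'+X_j''$ attain the minimum in (3) at $\lambda=\sqrt L$. For $j\in S$, put $X_j'=0$ and $X_j''=X_j$. Subvectors of $v$ are padded with zeros where needed.

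Let $U$ be any subset of $S^c$. By (A.10), $v_U$ is a convex combination of $0$ and the vectors having a single entry $\pm2c_1nr^2/\Lambda_j^0$ at some $j\in U$. Their images under $X'$ have $\ell_1$ norm at most $c_1nr^2$. Their images under $X''$ have Euclidean norm at most $\varrho=c_1nr^2/\sqrt L$.

We apply Lemma A3 with $b=\kappa r/12$ to the restrictions to $R$ of $z=W\delta$ and $g=X''v$.

*Condition (i).* Decrease $m$ if necessary, so that $mL=o(n)$ and still $m/s\to\infty$. The sets in B4 have $\log\mathbb S(2n)\le CmL$. By (T1), w.h.p. every $m$-sparse $\bar v$ has at least $\kappa n/3$ indices with $|\mathbf x_i^T\bar v|\ge\kappa\|\bar v\|$.

Let $m'=\lfloor m/3\rfloor$, and obtain $U$ from $S^c$ by removing the indices of the $m'$ largest $|v_j|$. Since $\Lambda_j^0\ge\sqrt{nL}$,
$$\|v_U\|\le\|v_{S^c}\|_1/\sqrt{m'}\le2C_3r\sqrt{s/m'}=o(r).$$
By (T3) there is an $m$-sparse $\bar v$, equal to $v$ outside $U$, with
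$$\|\bar v\|\ge r/2,\qquad \|X'\bar v\|_1\le2nr^2=o(nr),\qquad \|X''(\bar v-v)\|^2\le\varrho^2/m'=o(nr^2).$$
So $X\bar v-X''v$ has only $o(n)$ entries exceeding $\kappa r/4$ in absolute value. Hence $|g_i|\ge3b$ for at least $\kappa n/3-o(n)$ indices. Since $|H|=o_p(n)$ and $\sum_Rz_i^2\le3n\bar r^2=o(n)$, condition (i) holds w.h.p., uniformly in $r$.

*Condition (ii).* Cover each of $W\delta$, $W\Sigma^{1/2}v_S$ and $X''v_{S^c}$, restricted to $R$, by balls of radius $\varepsilon=\eta\sqrt{nb^3}/6$.

For the first two, Lemma A1 and a volume argument give $\exp\{Cs\log(1/r)\}$ balls. Here we use that $\Sigma^{1/2}v_S$ lies in the image of the ball of radius $r$ under $(I+\Sigma)^{1/2}$, and that $\det(I+\Sigma)\le(1+K^2)^s$.

For the third, (T3) gives
$$(2p+1)^{\lceil\varrho^2/\varepsilon^2\rceil}\le\exp(Cc_1^2nr+CL)$$
balls. So (ii) holds if $c_1$ is small enough, independently of $C_3$.

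*Conclusion.* Each index supplied by Lemma A3 satisfies
$$\rho(e_i-g_i)-\rho(e_i)+a_ig_i=|g_i|-|e_i|\ge b.$$
Therefore $\mathcal R(v)\ge\eta nb^2-\|X'v\|_1\ge(\eta\kappa^2/144-c_1)nr^2$. This is at least $c_1nr^2$ for small $c_1$. There are $O(\log n)$ radii, each with conditional failure probability at most $e^{-c\sqrt n}$, so a union bound finishes the proof. □

**Proof of Theorem 3.1, parts 1 and 2.** All the inequalities below hold w.h.p.

*The oracle estimator.* Apply Theorem 3.2 with $t=\lambda_n/C_1$. Let $\mathcal U$ consist of the Euclidean parts $u''$ in the decompositions attaining $\|X_j\|_{(\lambda_n)}$, and let $\mathcal V$ consist of the columns of $\Sigma^{-1/2}$. Since $|\hat a_i|\le1$,
$$|X_j^T\hat a|\le\Lambda_j/2\quad\text{for all }j,\qquad \|\hat\beta^o-\beta^*\|_\infty\le\lambda_n/\sqrt{\kappa n}. \tag{A.11}$$
For $j\in S$, we have $X_j=Wv$ for some $v$ with $\|v\|\le K$. Splitting this column along $H$ and $R$ gives $\|X_j\|_{(\lambda_n)}\le K\sqrt{3n}(\sqrt\Gamma+\lambda_n)$. Thus $\Lambda_j\le(1+7K)\lambda_n\sqrt n$. For large $C_0$, (5) and (A.11) show that every oracle estimator has the correct signs and
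$$|\beta_j^*|\wedge|\hat\beta_j^o|\ge5\gamma\Lambda_j/n\qquad(j\in S). \tag{A.12}$$

*The initial estimator.* Split the active columns according to whether $\|\mathbf x_{iS}\|$ exceeds $\vartheta=\sqrt{ns}\,L^{-1/4}$. We have
$$E\sum_i\|\mathbf x_{iS}\|\,1(\|\mathbf x_{iS}\|>\vartheta)\le K^2ns/\vartheta=o(\sqrt{nsL}).$$
The sum $\sum_i\|\mathbf x_{iS}\|^21(\|\mathbf x_{iS}\|\le\vartheta)$ has mean at most $K^2ns$ and variance $o(n^2s^2)$. By (3) and the triangle inequality, $\|\Lambda_S^0\|\le(2+4K)\sqrt{nsL}$.

Conditionally on $X$, Hoeffding's inequality gives $P(|\sum_iu_i\psi(\epsilon_i)|>\sqrt L\|u\|)\le2e^{-2L}$. Hence $|\sum_ix_{ij}\psi(\epsilon_i)|\le\Lambda_j^0/2$ for all $j$. By convexity, every $v$ on the segment from $0$ to $\hat\beta^{(0)}-\beta^*$ satisfies
$$\mathcal R(v)+\frac12\sum_{j\notin S}\Lambda_j^0|v_j|\le\frac32\|\Lambda_S^0\|\|v\|,$$
where $\mathcal R$ is taken at $\delta=0$ and $a_i=\psi(\epsilon_i)$.

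Choose $C_3=(4+6K)/c_1$. Lemma A5 then excludes $\|v\|=r_0$, so $\|\hat\beta^{(0)}-\beta^*\|<r_0$. By Lemma A2(c), $\|\hat\beta^{(0)}-\hat\beta^o\|\le2r_0$.

*The iteration.* Fix an oracle estimator, and suppose that $\|\hat\beta^{(k)}-\hat\beta^o\|\le2r_k$. Let $\mathcal M$ be the set of $j$ whose weight in (4) differs from $1(j\notin S)$. By (A.12), every $j\in\mathcal M$ has $|\hat\beta_j^{(k)}-\hat\beta_j^o|\ge\gamma\Lambda_j/n$. Hence
$$\|\Lambda_{\mathcal M}\|\le2nr_k/\gamma .$$
Take $\mathcal R$ at $(\hat\delta,\hat a)$. By convexity, (2) and (A.11), every $v$ on the segment from $0$ to $\hat\beta^{(k+1)}-\hat\beta^o$ satisfies
$$\mathcal R(v)+\frac12\sum_{j\notin S}\Lambda_j|v_j|\le\sum_{j\in\mathcal M}\Lambda_j|v_j|. \tag{A.13}$$

If $\mathcal M$ is empty, (A.13) shows that $\hat\beta^{(k+1)}$ is supported on $S$, so it is an oracle estimator. By (A.12), $\mathcal M$ is then empty at all later steps.

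If $\mathcal M$ is not empty, then $\lambda_n\sqrt n\le2nr_k/\gamma$. For large $C_0$, this implies $r_k\ge\lambda_n/\sqrt n$ and $2^{k+1}<\sqrt s$. Since $\Lambda_j\ge\Lambda_j^0$ and $\gamma>2/c_1$, Lemma A5 and (A.13) exclude $\|v\|=r_k$. So $\|\hat\beta^{(k+1)}-\hat\beta^o\|\le2r_{k+1}$, and the induction continues.

The second case requires $2^{k+1}<\sqrt s$. Therefore $\hat\beta^{(k)}$ is an oracle estimator for all $k\ge1\vee\log_2s$, which proves part 1. Part 2 follows from Lemma A2(c), B2 and (A.11).

Finally, suppose that $\|\hat\beta^{(0)}-\beta^*\|_\infty=o_p(\lambda_n/\sqrt n)$. Then (A.12) and $\Lambda_j\ge\lambda_n\sqrt n$ make $\mathcal M$ empty at the first step. Lemma A5, and hence B4, is not used. □

## Appendix B. Asymptotic normality

**Proof of Theorem 3.1, part 3.** By part 1, it suffices to treat $\hat\delta$. Replacing $q$ by $q\wedge3$, we may assume that $2<q\le3$ and
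$$\varepsilon_n=\sqrt n\,(s/n)^{(q-1)/2}\to0.$$
Choose $h=o(n^{-1/2})$ with $s\log n=o(nh)$. The event $G$ of Lemma A2(b) then satisfies $P(G^c)=o(n^{-2})$.

The matrix $J_w=E[f(0\mid\mathbf x)ww^T]$ has eigenvalues in $[\underline f,\bar f]$. Fix a unit vector $v$, and put $\phi_i=v^TJ_w^{-1}w_i$ and $l_i=\|w_i\|/\sqrt n$. Hölder's inequality and (A.2) give
$$E|\phi_i|^q\le C,\qquad E|\phi_i|l_i^{q-1}\le C\varepsilon_n/\sqrt n. \tag{B.1}$$

By Lemma A2(c), $\delta_0$ is interior to $\mathcal B$ w.h.p., and then $\sum_i\phi_i\psi_h(\epsilon_i-w_i^T\delta_0)=0$. Write $\delta^{-i}$ and $\delta^{-ij}$ for the minimizers of $M_h$ over $\mathcal B$ with the indicated terms deleted.

On $G$, (T4) shows that $\psi_h(\epsilon_i-w_i^T\delta_0)=\psi(\epsilon_i-w_i^T\delta^{-i})$ unless $|\epsilon_i-w_i^T\delta^{-i}|\le h+Cl_i^2$. Given $X$ and the other errors, this exception has probability at most $C(h+l_i^{q-1})$. By (B.1),
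$$n^{-1/2}\sum_i\phi_i\psi(\epsilon_i-w_i^T\delta^{-i})=o_p(1). \tag{B.2}$$

The function $g(\delta)=E[\phi_1\psi(\epsilon_1-w_1^T\delta)]$ is $C$-Lipschitz, and (A.1) gives $|g(\delta)+v^T\delta|\le C\|\delta\|^{q-1}$. By (T4) and Lemma A2(c),
$$n^{-1/2}\sum_ig(\delta^{-i})=\sqrt n\,g(\delta_0)+O_p(\sqrt{s/n})=-\sqrt n\,v^T\hat\delta+o_p(1). \tag{B.3}$$

Put $\chi_i(\delta)=\phi_i\{\psi(\epsilon_i-w_i^T\delta)-\psi(\epsilon_i)\}-g(\delta)$, which has mean zero for fixed $\delta$. We show that $n^{-1/2}\sum_i\chi_i(\delta^{-i})\to0$ in mean square. For the diagonal terms,
$$E\chi_1(\delta^{-1})^2\le C\sup_{\delta\in\mathcal B}E\phi_1^2|w_1^T\delta|^{q-2}\le C\bar r^{q-2}\to0 .$$

For the other terms we delete two observations, as in stability arguments for learning algorithms (Bousquet and Elisseeff, 2002). Let $\Xi_i=\chi_i(\delta^{-i})-\chi_i(\delta^{-12})$ for $i=1,2$. Integrating over observation 1 or observation 2 eliminates each product that contains $\delta^{-12}$, so
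$$E[\chi_1(\delta^{-1})\chi_2(\delta^{-2})]=E[\Xi_1\Xi_2].$$
Let $A_i=\{|\epsilon_i-w_i^T\delta^{-12}|\le Cl_1l_2\}$. On $G$, (T4) gives
$$|\Xi_1|\le|\phi_1|1_{A_1}+Cl_2/\sqrt n,\qquad |\Xi_2|\le|\phi_2|1_{A_2}+Cl_1/\sqrt n .$$
Given $X$ and $\epsilon_3,\dots,\epsilon_n$, the events $A_1$ and $A_2$ are independent. Each has probability at most $C\pi$, where $\pi=1\wedge l_1l_2$. Using $\pi^2\le(l_1l_2)^{q-1}$, $\pi\le(l_1l_2)^{q-2}$ and (B.1), we obtain
$$nE|\Xi_1\Xi_2|1_G\le C(\varepsilon_n^2+\varepsilon_n+s/n)\to0 .$$
We always have $|\Xi_i|\le C(1+|\phi_i|)$, so $nE|\Xi_1\Xi_2|1_{G^c}\le Cn\sqrt{P(G^c)}\to0$. This proves the convergence in mean square.

Combining it with (B.2) and (B.3) gives
$$\sqrt n\,v^T\hat\delta=n^{-1/2}\sum_i\phi_i\psi(\epsilon_i)+o_p(1).$$
The summands have mean zero, variance $\tau(1-\tau)\|J_w^{-1}v\|^2\ge c$ and bounded $q$th moments. Lyapunov's theorem applies. Taking $v$ proportional to $\Sigma^{-1/2}\alpha$ completes the proof. □

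## Appendix C. Necessity of the penalty level

**Proof of Proposition 3.3.**

*The model.* Put $N=n(s/n)^{q/2}$. Let $\zeta$ be Bernoulli with mean $N/n$, and let $g\sim N(0,I_p)$ be independent of it. Fix $j_0\notin S$. Set $\mathbf x_S=g_S$ if $\zeta=0$ and $\mathbf x_S=\sqrt{n/s}\,g_S$ if $\zeta=1$. Set $x_{j_0}=g_{j_0}+n\zeta$, and $x_j=g_j$ for the other indices.

Then $\Sigma=\sigma^2I$ with $1\le\sigma^2\le2$, and $E|\mathbf x_S^Tv|^q\le6\|v\|^q$. Given $\zeta$, the variable $\mathbf x^Tv$ is normal with variance at least $\|v\|^2$. So B2 and B4 hold.

Independently, let $\epsilon=\mu+\epsilon'$. Here $\mu$ is uniform on $\{-2,0,n^2\}$, and $\epsilon'$ is independent of $\mu$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. The density $f$ of $\epsilon$ has median zero, satisfies B1, and has $\int\{(\sqrt f)'\}^2\le C$.

Almost surely, any $s$ rows of $W$ are linearly independent and at most $s$ oracle residuals vanish. By linear programming duality, a rank score vector for one oracle estimator is one for all of them. Hence $\hat a$ is unique. If the objective in the proposition has a minimizer supported on $S$, its optimality conditions give $|X_j^T\hat a|\le\Lambda_j$ for all $j\notin S$. We show that this fails. By passing to subsequences, we may treat the cases $N<L$ and $N\ge L$ separately.

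*The case $N<L$.* Here $\lambda_n=o(\sqrt L)$. The $p-s-1$ Gaussian inactive columns are independent of $\hat a$, and $\|\hat a\|^2\ge(n-s)/4$. W.h.p., their largest score $|X_j^T\hat a|$ is at least $c\sqrt{nL}$, while their loadings are all at most $5\lambda_n\sqrt n$.

*The case $N\ge L$.* Here $N\to\infty$ and $\lambda_n=o(\sqrt N)$. Let $\hat\delta^{-i}$ be the lexicographically smallest minimizer of $M$ with term $i$ deleted. We first bound its norm from below.

Adding $2c'n^{-1/2}w_{lj}$ to every $\epsilon_l$ adds $2c'n^{-1/2}$ to $\hat\delta_j^{-i}$. It changes the law of one observation by at most $Cc'^2/n$ in squared Hellinger distance. For a small constant $c'$, the laws of the two samples are therefore within $1/2$ in total variation. The intervals of radius $c'n^{-1/2}$ around $0$ and $2c'n^{-1/2}$ have disjoint interiors, so $P(|\hat\delta_j^{-i}|\ge c'n^{-1/2})\ge1/4$. Counting coordinates gives
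$$P\{\|\hat\delta^{-i}\|^2\ge c'^2s/(8n)\}\ge1/8 .$$
Given $\zeta_i=1$, the vector $w_i$ is independent of $\hat\delta^{-i}$ and is centered normal with covariance $\{n/(s\sigma^2)\}I$. So for some constant $c_2>0$,
$$P(w_i^T\hat\delta^{-i}<-3\mid\zeta_i=1)\ge c_2 . \tag{C.1}$$

Let $Z=\sum_i\zeta_i\hat a_i$, and split $EZ$ according to the value of $\mu_i$.

- Suppose $\mu_i=0$. The map $(w_i,\epsilon_i)\mapsto(-w_i,-\epsilon_i)$ preserves the conditional law and the function $M$, and it changes the sign of $\hat a_i$. These rows contribute zero.
- Suppose $\mu_i=n^2$. By Lemma A2(c), $\max_i|w_i^T\hat\delta|\le\|W\|_F\|\hat\delta\|=O_p(s)$. So w.h.p. all these rows have $\hat a_i=1/2$. Since $E(\sum_i\zeta_i)^2\le2N^2$, they contribute $N/6-o(N)$.
- Suppose $\mu_i=-2$. Monotonicity of the subdifferential of the loss without term $i$ gives $\hat a_iw_i^T(\hat\delta-\hat\delta^{-i})\ge0$. If $\hat a_i<0$, it follows that $-3\le\epsilon_i\le w_i^T\hat\delta\le w_i^T\hat\delta^{-i}$. So $\hat a_i\ge0$ on the event in (C.1), and these rows contribute at least $-(1-c_2)N/6$.

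Thus $EZ\ge c_2N/7$ for large $n$, and $EZ^2\le N^2$. The Paley–Zygmund inequality, applied to $Z_+$, gives $P(Z\ge cN)\ge c$. Finally,
$$X_{j_0}^T\hat a\ge nZ-O_p(n),\qquad \Lambda_{j_0}\le\lambda_n\sqrt n+O_p(n)+2\lambda_nn\Big(\sum_i\zeta_i\Big)^{1/2}=o_p(nN).$$
So $X_{j_0}^T\hat a>\Lambda_{j_0}$ with probability bounded away from zero. □
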